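# The minimax constant of bandits with many arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $K$ arms, at least $j$ of them optimal, horizon $T$ and $\sigma$-sub-Gaussian rewards. The minimax expected regret is known to have order $\sqrt{KT/j}$. We prove that it equals $(c_j+o(1))\,\sigma\sqrt{KT/j}$ as $K\to\infty$ and $T/K\to\infty$, where $c_j$ is given by a search game on Brownian paths that involves neither $K$ nor $T$. The case $j=1$ is the classical multi-armed bandit. The constants are the same for Gaussian, Bernoulli and general bounded rewards. They converge to a limit $c_\infty$, and the minimax regret for an infinite reservoir with a small proportion $p^\star$ of optimal arms is $(c_\infty+o(1))\,\sigma\sqrt{T/p^\star}$. We do not obtain a closed form, but we show that $0.9025<c_1\le c_j\le c_\infty<1.042$. In the game, the usual hard instances, with one good arm among identical ones, turn out not to be least favourable.

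## 1 Introduction

A learner facing a stochastic bandit pulls one arm per round and sees a random reward from that arm only. Its cumulative regret is its shortfall with respect to an optimal arm. The worst-case size of this regret is one of the most basic quantities of the theory [18]. For $K$ arms and $T$ rounds it has order $\sqrt{KT}$ [2, 3].

When arms are very numerous, several of them may be optimal. De Heide, Cheshire, Ménard and Carpentier [9] studied a possibly infinite reservoir in which a proportion $p^\star$ of the arms is optimal, and showed that $1/p^\star$ takes over the role of $K$. Ji et al. [15] recently removed the last logarithmic factors from the corresponding minimax rate. These results describe the optimal regret at best up to a constant factor. They do not say which instances are hardest or what an optimal algorithm does. To our knowledge, it was not known whether the minimax regret divided by $\sqrt{KT}$ has a limit as the number of arms grows.

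In this paper we prove that the limit exists and we identify it, for one optimal arm, for several, and for infinite reservoirs.

### 1.1 Setting

Fix $\sigma>0$ and a class $\mathcal D$ of $\sigma$-sub-Gaussian distributions with means in $[0,1]$. We assume that $\mathcal D$ contains all $\mathcal N(\mu,\sigma^2)$ with $\mu\in[0,1]$, or that $\sigma=1/2$ and $\mathcal D$ contains all Bernoulli distributions. The class of all distributions on $[0,1]$, used in [9], is an example with $\sigma=1/2$.

Each arm $a$ has an unknown distribution in $\mathcal D$, with mean $\mu_a$. An arm is optimal if it attains the largest mean $\mu^*$. In round $t\le T$ the learner, who may randomise, pulls an arm $a_t$ and observes an independent draw from it. The regret is
$$R(T)=\sum_{t=1}^T(\mu^*-\mu_{a_t}).$$

**Finitely many arms.** We write $R^*_j(K,T)$ for the infimum over algorithms of the supremum of $\mathbb E R(T)$ over $K$-armed instances with at least $j$ optimal arms. Thus $R_1^*(K,T)$ is the classical minimax regret.

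**Reservoirs.** Here the learner obtains arms by independent draws from an unknown distribution. We write $R^*(p^\star,T)$ for the minimax expected regret over reservoirs in which a drawn arm is optimal with probability at least $p^\star$.

The algorithm knows $\sigma$, $T$, and $j$ or $p^\star$.

### 1.2 Contributions

**The exact first-order regret.** Section 2 defines a game with value $v_j$. Let $c_j=\sqrt j\,v_j$. Theorems 1 and 2 show that, for each fixed $j$,
$$R_j^*(K,T)=(c_j+o(1))\,\sigma\sqrt{KT/j}\qquad\text{as }K\to\infty,\ T/K\to\infty .$$
No further relation between $K$ and $T$ is required.

**Infinite reservoirs.** Theorem 3 shows that $c_j$ tends to $c_\infty=\sup_j c_j$, and that
$$R^*(p^\star,T)=(c_\infty+o(1))\,\sigma\sqrt{T/p^\star}\qquad\text{as }p^\star\to0,\ p^\star T\to\infty .$$

**The size of the constants.** Theorems 3 to 5 give
$$0.9025<c_1\le c_j\le c_\infty<1.042 .$$
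For rewards in $[0,1]$, the classical minimax regret is therefore eventually between $0.451\sqrt{KT}$ and $0.521\sqrt{KT}$.

**Decoys matter.** In the game, instances with one good arm among identical ones have value exactly $0.90251\ldots$, and $c_1$ is strictly larger. A learner who has found a good arm must keep searching, in case that arm is a decoy for a better one.

### 1.3 Related work

**Minimax regret with finitely many arms.** The constants in the standard bounds are far apart. For rewards in $[0,1]$, the lower bound of [3] is $\sqrt{KT}/20$, and the upper bound of [24] is $\sqrt{2KT}+O(K)$. For unit Gaussian rewards, the constants in [18] are $1/27$ and $39$. The question of the exact constant goes back to work on two arms [4, 16, 20]. For a fixed number of arms, Adusumilli [1] characterises optimal risks through a diffusion limit whose dimension grows with $K$.

**Many optimal arms.** Gap-dependent bounds for reservoirs are proved in [9], and worst-case bounds with logarithmic factors in [8, 14, 22]. The closest result to ours is that of Ji et al. [15], who prove the order $\sqrt{KT/j}$ for $j\le K/2$ optimal arms. We use their doubling scheme as a warm start for reservoirs. Sharp constants are known for the Bayesian regret under certain fixed reservoir distributions [5, 6].

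**Sharp constants in pure exploration.** Hassidim, Kupfer and Singer [13] obtain a sample complexity that is asymptotically optimal among elimination algorithms as $K\to\infty$. Like them, we use a small random subset of arms to deal with the case where many arms are nearly optimal. Gong and Sellke [12] find the sharp fixed-budget error rate for infinite reservoirs.

**Search problems and fluid limits.** Scanning many processes for one with a larger, known drift is a classical problem [7, 17, 19, 23]. The linear boundaries of Section 4 come from this literature. Our lower bound compares a large system with its fluid limit, as is done for restless bandits [21]. The difference is that our payoff depends on a bounded number of exceptional arms, which the fluid limit alone does not see.

## 2 The search game

Measure means in units of $\sigma\sqrt{K/T}$, the time spent on an arm in units of $T/K$, and regret in units of $\sigma\sqrt{KT}$. The cumulative reward of an arm then resembles a Brownian motion with drift.

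For large $K$, any task that involves only a small fraction of the arms is almost free. The learner can therefore find an arm that only a bounded number of others beat noticeably. We call its mean the *floor* and set it to $0$. The learner can also estimate the distribution of the means below the floor, the *bulk*. What remains is to look for the few arms above the floor, the *needles*. The following definitions make this precise.

Under $P_\theta$, let $(X_s)_{s\ge0}$ be a Brownian motion with drift $\theta$ started at $0$, and let $V$ be an independent uniform seed. Stopping times take values in $[0,\infty]$ and refer to the uncompleted filtration $\sigma(V,X_u:u\le s)$.

**Nature.** A *bulk* is a finitely supported probability $F$ on $(-\infty,0]$. A *list* is a finite multiset $y$ of positive numbers, the needles. Let $y^*$ be its maximum, with $y^*=0$ if $y$ is empty. The list is *$j$-admissible* if it is empty or $y^*$ occurs at least $j$ times.

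**The searcher.** A *plan* for $F$ has finitely many stages. A history before stage $s$ is a sequence $h$ of $s-1$ multisets, recording what was discovered in each earlier stage. The plan assigns to each history a stopping time $\tau_h$ with $\int E_\theta[\tau_h]F(d\theta)<\infty$. These stopping times are pointwise nondecreasing along histories. A *mixed plan* is a random choice of plan.

**The play.** Each needle $z$ of the list receives an independent pair $(V,X)\sim P_z$. It is *discovered*, and its value is announced, at the first stage whose stopping time is infinite on that pair. Let $b$ be the largest discovered value, or $0$ if there is none. Let $\tau$ be the stopping time used in the last stage. The loss is
$$L=y^*-b+\int(b-\theta)\,E_\theta[\tau]\,F(d\theta).\tag{1}$$
Here $E_\theta$ averages over a fresh pair, with the history held fixed. The term $y^*-b$ is the price of settling for $b$. The integral is the price of the time spent on the bulk. Both are nonnegative.

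**The value.** We define
$$v_j=\sup_{F,\pi}\ \inf_{\text{plans for }F}\ \mathbb E_{y\sim\pi}\,\mathbb E[L],\qquad c_j=\sqrt j\,v_j,\tag{2}$$
where $\pi$ ranges over finitely supported priors on $j$-admissible lists.

## 3 Cumulative regret

We first turn plans into bandit algorithms, and then bandit algorithms into plans. We finish with reservoirs. Throughout, $n=T/K$. Unless stated otherwise, $o(1)$ refers to $K,n\to\infty$ with all other parameters fixed.

### 3.1 Upper bound

Divide rewards by $\sigma$, so that they are $1$-sub-Gaussian and all gaps are at most $r=1/\sigma$. For an integer $1/\eta\ge2$, set
$$D=\eta^{-3},\quad M=\eta^{-6},\quad J=\eta^{-13},\quad \rho=\eta^{20},\quad \ell=\lceil n\sqrt K\rceil .$$
Let $\mathcal Y$ be the finite set of $j$-admissible lists with at most $J$ entries, all in $\rho\mathbb Z\cap[2\eta,D]$.

For every bulk, some mixed plan has expected loss at most $v_j+\eta$ on every $y\in\mathcal Y$. Indeed, the loss vectors of finite mixtures form a convex subset of $\mathbb R^{\mathcal Y}$. If it missed the orthant $\{x:\max_y x_y<v_j+\eta\}$, a separating hyperplane would give a prior contradicting (2).

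The algorithm chooses a level $f$. The *normalised mean* of arm $i$ is then $\theta_i=\sqrt n(\mu_i-f)$, and empirical means are normalised in the same way. We use three tools.

- $\mathrm{Select}(S)$ runs MOSS [2] on the set $S$ for $\lceil\eta^2T\rceil$ rounds and returns the arm pulled in a uniformly random round.
- A sequence of rewards $Y_1,Y_2,\dots$ *trips the guard* $(m,h)$ at the first $k$ with $n^{-1/2}\sum_{l\le k}(Y_l-f)\le mk/n-h$.
- Lemma 3, with $\gamma=\eta^4$, converts pulls of arm $i$ into a *path* on $[0,M]$ that is nearly a Brownian motion with drift $\theta_i$.

**Algorithm 1: Search and commit.** The algorithm is cut off after $T$ rounds.

1. **Floor.** Run Select twice on all the arms, obtaining $a'$ and $a''$. Let $S$ consist of $a'$, $a''$ and $\lceil\eta^{12}K\rceil$ uniformly drawn arms. Let $a_0=\mathrm{Select}(S)$. Pull $a_0$ another $\ell$ times, with average $\hat\mu$. Set $f=\hat\mu+U/\sqrt n$, where $U$ is uniform on $[\eta,2\eta]$.
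2. **Bulk.** Draw $\lceil K^{1/4}\rceil$ arms uniformly. Pull each $\ell$ times, stopping early if the guard $(-3D,K^{1/4})$ trips. Record $-2D$ if it trips. Otherwise record the normalised empirical mean, clipped to $[-2D,0]$ and rounded to a multiple of $1/K$. Let $\hat F$ be the empirical law of these numbers.
3. **Search.** Draw a plan from the mixed plan above for $\hat F$. Give each arm a seed, and a path built from fresh pulls. In a stage with stopping time $\tau$, do the following for each arm not yet discarded or discovered.
   - Extend its path to time $\tau\wedge M$. Discard the arm as soon as the pulls used for its path trip the guard $(-D,\eta)$.
   - The first time that $\tau>M$, *inspect* the arm with $\ell$ fresh pulls, stopping early if the guard $(\eta,D)$ trips. If it does not trip and the normalised empirical mean $\hat\theta$ is at least $2\eta$, give the arm the *label* $\rho\lfloor\hat\theta/\rho\rfloor$. Otherwise discard it.
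   - Continue the path of a labelled arm beyond $M$ by a simulated Brownian motion whose drift is the label. The arm is discovered, with its label as value, if $\tau=\infty$ on this path.
4. **Commit.** Pull a discovered arm with the largest label until the end. If there is none, pull $a_0$.

**Theorem 1.** *There is a universal constant $C$ such that, for all $j$ and $\eta$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le(v_j+C\eta+o(1))\,\sigma\sqrt{KT}$$
*uniformly over instances with at least $j$ optimal arms. Uniformly over all instances, it satisfies $\mathbb ER(T)\le(C\eta^{-3}+o(1))\,\sigma\sqrt{KT}$.*

The proof is in Appendix A.1.

**Remark 1.** The algorithm ends by committing to one arm, and this costs nothing at first order. For two arms, such strategies are known to be suboptimal [11]. The parameters are chosen to keep the proof short and are not meant for practical use.

### 3.2 Lower bound

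**Theorem 2.** *For every $j$, we have $R_j^*(K,T)\ge(v_j-o(1))\,\sigma\sqrt{KT}$.*

A bandit algorithm may base each decision on the rewards of all arms. A plan looks at one path at a time, and the paths share only the discoveries. The proof, in Appendix A.2, shows that the extra freedom is worthless. The searcher runs the bandit algorithm on imaginary bulk arms, copies its moves on the real paths, and reports real discoveries back to it.

### 3.3 Infinite reservoirs

**Theorem 3.** *We have $c_j\ge c_1$ for all $j$, and $c_j\to c_\infty:=\sup_jc_j$. As $p^\star\to0$ and $p^\star T\to\infty$,*
$$R^*(p^\star,T)=(c_\infty+o(1))\,\sigma\sqrt{T/p^\star}.$$
*The same formula holds for $R_j^*(K,T)$, with $p^\star=j/K$, if in addition $j\to\infty$.*

The proof is in Appendix A.3.

## 4 The value of the game

The results of this section concern only the game. They are proved in Appendix B.

### 4.1 Upper bound

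A *sweep* with threshold $m$ and depth $\delta$ is a stage in which each path continues until it falls $\delta$ below the line of slope $m$ through its current point. Our plan repeats shallow sweeps, always raising the threshold to the best value discovered so far. It stops at total depth $1/\sqrt j$. It stops sooner if something has been discovered and the total depth has reached $0.4/\sqrt j$.

**Theorem 4.** *For every $j$, we have $c_j\le\frac9{10}+\frac34e^{-5/3}<1.042$.*

### 4.2 Lower bound

Let
$$\kappa=\max_{a>0}\frac{2(1-e^{-a^2/2})}{a}=0.90251\ldots$$
The maximiser $a=1.5852\ldots$ solves $e^{a^2/2}=1+a^2$.

**Theorem 5.** *If (2) is restricted to the point mass $F$ at $0$ and to lists with a single needle, its value is $\kappa$. Without this restriction, $c_1>\kappa$.*

## 5 Conclusion and open questions

With many arms, minimax regret reduces at first order to a search for a few good arms in a known bulk. This holds for the classical bandit and for reservoirs, and the rewards enter only through $\sigma$.

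We have not solved the game (2), and our numerical bounds differ by a factor of about $1.15$. We do not know whether $c_1=c_\infty$, or whether a one-point bulk is least favourable. It would also be useful to have a simple algorithm that approaches the constant for moderate $K$.

## References

[1] K. Adusumilli. Risk and optimal policies in bandit experiments. *Econometrica*, 2025.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] J. Bather. The minimax risk for the two-armed bandit problem. In *Mathematical Learning Models: Theory and Algorithms*, 1983.

[5] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*, 2013.

[6] H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

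[7] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[8] A. R. Chaudhuri and S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.

[9] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[10] C.-G. Esseen. On mean central limit theorems. *Kungl. Tekn. Högsk. Handl.*, 1958.

[11] A. Garivier, E. Kaufmann and T. Lattimore. On explore-then-commit strategies. *NeurIPS*, 2016.

[12] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. *NeurIPS*, 2023.

[13] A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.

[14] K. Ji, Q. Di, Q. Zhao, H. Zhao and Q. Gu. Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659.

[15] K. Ji, Q. Di, Q. Zhao and Q. Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.

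[16] A. Kolnogorov. Finding minimax strategy and minimax risk in a random environment (the two-armed bandit problem). *Autom. Remote Control*, 2011.

[17] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*, 2011.

[18] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[19] E. Posner and H. Rumsey. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inf. Theory*, 1966.

[20] W. Vogel. An asymptotic minimax theorem for the two armed bandit problem. *Ann. Math. Statist.*, 1960.

[21] R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.

[22] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

[23] K. Zigangirov. On a problem in optimal scanning. *Theory Probab. Appl.*, 1966.

[24] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

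## A Cumulative regret proofs

### A.1 Upper bound

*Proof of Theorem 1.* We divide regret by $\sqrt{KT}$ and call the result the *cost*. With $\theta^*=\max_i\theta_i$, a pull of arm $i$ costs $(\theta^*-\theta_i)/T$. One pull of every arm costs at most $r/\sqrt n=o(1)$. Constants in $O(\cdot)$ are universal. We sample the rewards in advance, with an independent stream for each use of each arm.

**Step 1: The floor.** Define
$$G=\sqrt n\,\big(\mu^*-\max(\mu_{a'},\mu_{a''})\big),\qquad G'=\sqrt n\,\big(\max_{i\in S}\mu_i-\mu_{a_0}\big),\qquad\zeta=\sqrt n\,(\hat\mu-\mu_{a_0}).$$
By Lemma 1, the normalised gaps of $a'$ and $a''$ have expectation at most $40/\eta$ for large $n$. They are independent, so $\mathbb P(G>w)\le(40/(\eta w))^2$. Hence
$$\mathbb EG=O(1/\eta),\qquad\mathbb P(G>D)=O(\eta^4),\qquad\mathbb E[G\mathbf 1\{G>D\}]=O(\eta).$$
Lemma 1 also gives $\mathbb EG'\le39\eta^5+o(1)$, and $\mathbb E|\zeta|\le K^{-1/4}$. The floor phase therefore has expected cost $O(\eta)+o(1)$.

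Since $\theta_{a_0}=-\zeta-U$, the positive part of $\theta^*$ satisfies
$$\theta^*_+\le G+G'+|\zeta|,\qquad\mathbb E\theta^*_+=O(1/\eta).\tag{3}$$

Fix a ranking of the arms by their means. Let $\mathcal E_1$ be the event that $G\le D$, $G'\le\eta/2$, $|\zeta|\le\eta/2$, and $S$ contains one of the top $J$ arms. The last condition fails with probability at most $e^{-1/\eta}$, so $\mathbb P(\mathcal E_1^c)=O(\eta^4)+o(1)$.

On $\mathcal E_1$ we have $\max_{i\in S}\theta_i\le0$. Thus only top $J$ arms can have $\theta_i>0$. We also have $\theta^*\le D$ and $\theta_{a_0}\ge-3\eta$.

**Step 2: The bulk.** Let $F_K$ be the empirical law of the $\theta_i$ clipped to $[-2D,0]$. By Lemma 2, an arm with $\theta_i\ge-2D$ trips the guard of this phase with probability $o(1)$. For any other arm, $-2D$ is the correct clipped value. Each recorded number thus has expected error $o(1)$. As the sample size tends to infinity, the Wasserstein distance satisfies
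$$\mathbb E\,W_1(\hat F,F_K)=o(1).\tag{4}$$

A sampled arm with $\theta_i\ge-6D$ costs at most $(\theta_+^*+6D)\ell/T$. By Lemma 2, a sampled arm with $\theta_i<-6D$ has expected cost at most $\big((\theta^*_++2)(2K^{1/4}+8)+r/\sqrt n\big)/K$. The whole phase has expected cost $o(1)$.

**Step 3: Minor costs of the search.** Condition on the first two phases.

Consider the path pulls of an arm with $\theta_i<-2D$. Apply Lemma 2 with $d=-D-\theta_i\ge\max(D,|\theta_i|/2)$. Summed over all such arms, their expected cost is at most
$$(\theta^*_+/D+2)(2\eta+8/D)+o(1).$$

Next consider inspections of arms with $\theta_i\le0$. An inspection is preceded by at least $Mn$ pulls of the same arm, so at most $K/M$ inspections begin within the horizon. Each uses a fresh stream. Lemma 2 with $d=\eta-\theta_i$ bounds their total expected cost by
$$(\theta^*_+/\eta+1)(2D+8/\eta)/M+o(1).$$

By (3), both bounds have expectation $O(\eta)+o(1)$.

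**Step 4: A crude bound on the rest.** Let $R'$ be the cost of the remaining pulls. These are the path pulls of arms with $\theta_i\ge-2D$, the inspections of arms with $\theta_i>0$, and the commit phase.

Let $\hat\theta_i$ be the normalised mean of the full inspection stream of arm $i$, and let $Z=\max_i|\hat\theta_i-\theta_i|$. Then $\mathbb EZ\le K^{-1/4}\sqrt{2\log 2K}$. The committed arm has normalised mean at least $-2\eta-|\zeta|-Z$. By (3),
$$R'\le3D+\xi,\qquad\xi=G\mathbf 1\{G>D\}+G'+2|\zeta|+Z,\qquad\mathbb E\xi=O(\eta)+o(1).\tag{5}$$
This proves the second claim of the theorem. It also shows that any event of probability $O(\eta^4)+o(1)$ contributes only $O(\eta)+o(1)$ to $\mathbb ER'$. We call such events *negligible*.

**Step 5: Coupling with the game.** Assume now that at least $j$ arms are optimal. Call arm $i$ a needle if $\theta_i\ge2\eta$, and let $y$ be the list of the values $y_i=\rho\lfloor\theta_i/\rho\rfloor$ of the needles. On $\mathcal E_1$ we have $y\in\mathcal Y$ and $\theta^*\le y^*+2\eta$.

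Let $\mathcal E_2$ be the event that inspection would give every needle its label $y_i$ and would discard every other arm. We claim that $\mathcal E_1\setminus\mathcal E_2$ is negligible.

- Since $\eta/\rho$ is an integer, $U$ makes each $\theta_i$ uniform modulo $\rho$.
- With probability $1-o(1)$, we therefore have $Z<K^{-1/8}$ while no top $J$ arm has $\theta_i$ within $K^{-1/8}$ of $\rho\mathbb Z$.
- By Lemma 2, some needle trips its inspection guard with probability at most $Je^{-2\eta D}=O(\eta^4)$.

As $2\eta\in\rho\mathbb Z$, these facts prove the claim.

Condition on the first two phases and the inspection streams, and work on $\mathcal E_1\cap\mathcal E_2$. Let the search run to its end, even beyond round $T$. Only needles can be discovered, so its history depends only on the plan and on the randomness of the needles.

By Lemmas 3 and 5(c), the complete paths of the needles are within total variation $J\rho\sqrt M+o(1)=\eta^4+o(1)$ of independent Brownian motions with drifts $y_i$. Some needle trips its path guard with probability at most $Je^{-2\eta D}$. We can therefore couple the search with a play of the game $(\hat F,y)$ so that their histories agree outside a negligible event. This coupling is independent of the paths of the other arms.

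**Step 6: Conclusion.** Suppose that the histories agree, and let $b$ and $\tau$ be as in (1). The committed arm has normalised gap at most $y^*-b+5\eta$. The at most $J$ arms with $\theta_i>0$ cost $o(1)$ during the search. An arm with $\theta_i\le0$ has normalised gap at most $(y^*-b+2\eta)+(b-\theta_i)$. Since there are only $T$ rounds, Lemma 3 gives
$$R'\le y^*-b+5\eta+\frac1K\sum_{i:\,-2D\le\theta_i\le0}(b-\theta_i)\big(\tau_i\wedge M+\eta^4\big)+o(1),$$
where $\tau_i$ is $\tau$ evaluated on the seed and path of arm $i$.

Put $t(\theta)=E_\theta[\tau\wedge M]$. Given the history, $\tau_i\wedge M$ has expectation $t(\theta_i)+o(1)$. The conditional expectation of $R'$ is therefore at most
$$y^*-b+\int(b-\theta)\,t(\theta)\,F_K(d\theta)+8\eta+o(1).$$
By Lemma 5(c), the integrand is Lipschitz on $[-2D,0]$, with a constant depending only on $\eta$. By (4), replacing $F_K$ with $\hat F$ changes the expectation by $o(1)$.

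Since $t(\theta)\le E_\theta[\tau]$, the resulting expression is at most $L+8\eta+o(1)$. Finally, $L\ge0$ and $\mathbb EL\le v_j+\eta$. Adding the costs from Steps 1 to 3 and the negligible events completes the proof. ∎

### A.2 Lower bound

*Proof of Theorem 2.* Fix $F$ and $\pi$ as in (2). Let $Y$ be the finite set of needle values that $\pi$ can produce. We may assume that $Y$ is nonempty, since otherwise the plan $\tau=0$ has zero loss. In this proof, $J$ denotes the largest length of a list, $A=\max Y-\min\operatorname{supp}F$, and $y_0=\min Y$.

An arm of *type* $\theta$ is Gaussian or Bernoulli, according to $\mathcal D$, with mean $1/2+\sigma\theta/\sqrt n$. Give $j$ fixed arms type $0$. Draw $y\sim\pi$ and place its needles at uniformly random distinct positions among the other $k=K-j$ arms. Draw the remaining types independently from $F$. This instance has at least $j$ optimal arms.

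Take any algorithm, and let $\bar R$ be its expected regret on this random instance, divided by $\sigma\sqrt{KT}$. We construct a mixed plan whose expected loss exceeds $\bar R$ by an arbitrarily small amount. All $o(1)$ terms will be uniform over algorithms.

**Step 1: Reduction to a finite tree.** Fix $\varepsilon\in(0,1)$, an integer $d\ge1$ and $\gamma\in(0,1/2)$. By Lemma 4, a batch of $\lceil\varepsilon n\rceil$ rewards can be generated from a symbol with law $q_\theta$ on a finite alphabet. This does not require knowledge of $\theta$, unless the symbol is $*$.

Give each of the $k$ arms a word, initially empty. A word is a *leaf* if it has length $d$ or ends with $*$. We allow two moves.

- *Advancing* an arm that is not at a leaf appends a symbol drawn from $q_\theta$.
- *Opening* an arm at a leaf $w$ announces its type. A bulk arm of type $\theta$ then moves to a terminal node $(w,\theta)$. A needle is discovered and removed.

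The words and terminal nodes form a finite tree. For a node $v$, let $Q(v)$ be the probability that an arm with type drawn from $F$, moved as far as possible, passes through $v$. Let $\bar\theta(v)$ be its mean type given that it does. Let $t(v)$ be $\varepsilon$ times the length of the word, and write $Q(v'|v)$ for the transition probabilities.

For $z\in Y$, let $\Lambda_z(w)=q_z(w)/Q(w)$ on words, where $q_z(w)$ is the product over the symbols of $w$. Let $\Lambda_z=0$ on terminal nodes. These ratios are bounded by a constant $\Lambda$.

The algorithm can be run using only these moves. We advance an arm whenever a new batch is needed, open it as soon as it reaches a leaf, and simulate the rewards of arms whose type is known. There are at most $(1+\varepsilon)K/\varepsilon$ advances. An arm that ends at $v$ has been pulled at least $(t(v)-\varepsilon)n$ times. An unopened arm has been pulled at most $d\lceil\varepsilon n\rceil$ times.

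The *record* $\omega$ is the sequence of moves and their outcomes. Let $k_v$ be the final number of arms at $v$, and let $b$ be the best discovered value, or $0$. Undiscovered needles receive $o(T)$ pulls. Every other pull has normalised gap $(y^*-b)+(b-\theta)$, and both terms are nonnegative. Given the record and the needles with their positions, a bulk arm at $v$ has mean type $\bar\theta(v)$. Hence
$$\bar R\ge\mathbb E\Gamma-A\varepsilon-o(1),\qquad\Gamma=y^*-b+\sum_v\frac{k_v}{k}\,(b-\bar\theta(v))\,t(v).\tag{6}$$
We fix the randomness of the algorithm and of the reward generation at a value that does not increase $\mathbb E\Gamma$. This gives a deterministic strategy on the tree.

**Step 2: An ideal plan.** The searcher can advance a Brownian path by observing it for time $\varepsilon$ and converting the increment into a symbol with law $q_\theta$ (Lemma 4). Assume for now that it can also open a path at no cost, which discovers the path if it is a needle and stops it otherwise.

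The searcher runs the strategy on $k$ imaginary arms, with one stage per move. It keeps track of the probability $x_v$ that a bulk path is at $v$. When the strategy moves an arm at $v$, put $u=\min(x_v,1/k)$. Each real path at $v$ makes the same move with probability $u/x_v$, decided by its seed. Nothing moves if $x_v=0$.

The imaginary outcome is drawn from $Q(\cdot|v)$, with two exceptions. If exactly one needle is discovered in the stage, the imaginary arm announces its value. If several are discovered, the plan halts.

Fix a record. By induction on the stages, a path with drift $\theta$ that follows the rules along this record is at the word $w$ with probability $x_wq_\theta(w)/Q(w)$. In particular, the loss is
$$L=y^*-b+\sum_vx_v\,(b-\bar\theta(v))\,t(v).\tag{7}$$
The bound on the number of advances gives $\sum_vx_vt(v)\le3$ for large $K$, so $L\le4A$. The probability of halting on a multiple discovery is at most $k(J\Lambda/k)^2$ times a constant; we verify this at the end of Step 4.

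**Step 3: The plan follows the strategy.** Let $I_v(s)$ and $O_v(s)$ be the numbers of imaginary arms that have entered and left $v$ by stage $s$, divided by $k$. Let $I'_v(s)$ and $O'_v(s)$ be the corresponding probabilities for a bulk path. Call a record *regular* if
$$|I_{v'}(s)-Q(v'|v)\,O_v(s)|\le k^{-1/3}$$
for every edge $v\to v'$ and every $s$.

The difference $O_v-O_v'$ is nonnegative and nondecreasing. It increases only in a stage that leaves $x_v=0$, after which $O'_v=I'_v$, while $O_v\le I_v$. Thus
$$\sup_s|O_v-O'_v|\le\sup_s|I_v-I'_v|.$$
Moreover, $I'_{v'}=Q(v'|v)O'_v$, and $I=I'=1$ at the root. Induction on the depth shows that, on regular records,
$$\max_v|x_v-k_v/k|=o(1),\qquad\text{and hence}\qquad L=\Gamma+o(1).\tag{8}$$

**Step 4: Comparing the laws of the record.** Suppose that $\omega$ contains discoveries of values $z_1,\dots,z_m$ at leaves $w_1,\dots,w_m$. Let $Q(\omega)$ be the product of the probabilities $Q(v'|v)$ of all its other outcomes. Put
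$$W(\omega)=Q(\omega)\prod_{l\le m}\frac{\Lambda_{z_l}(w_l)}{k}.$$

Define a reference law $P^{\rm ref}$ on records as follows. An opening at $w$ announces each $z\in Y$ with probability $\Lambda_z(w)/k$. In all other cases, the outcome is drawn from $Q(\cdot|v)$. There are at most $k$ openings, so
$$W(\omega)\le(1-|Y|\Lambda/k)^{-k}P^{\rm ref}(\omega)\le C'P^{\rm ref}(\omega)$$
for a constant $C'$.

Under $P^{\rm ref}$, the process $k(I_{v'}-Q(v'|v)O_v)$ is a martingale with $O(k)$ bounded increments, plus a drift of total size $O(1)$. By Doob's inequality, the record is regular with probability $1-o(1)$. Therefore $W$ has bounded total mass and gives mass $o(1)$ to irregular records.

Fix a list $y$. Let $N(y,\omega)\le J!$ be the number of ways to match the discoveries with distinct entries of $y$ of the same values. When this number is nonzero, let $y'$ be the multiset of unmatched entries. Summing over the positions of the needles shows that, in the bandit problem, $\omega$ has probability
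$$P_y(\omega)=W(\omega)N(y,\omega)\Big[\prod_{z\in y'}\sum_v\frac{k_v}k\Lambda_z(v)+O(1/k)\Big].$$
The error term accounts for the positions being distinct.

In the ideal plan the needles are independent. Along a fixed record, a needle $z$ is discovered by an opening at $w$ with probability $u\Lambda_z(w)\le\Lambda_z(w)/k$. It is never discovered with probability $\sum_vx_v\Lambda_z(v)$. So $\omega$ has probability
$$\tilde P_y(\omega)\le W(\omega)N(y,\omega)\prod_{z\in y'}\sum_vx_v\Lambda_z(v).$$
By (8), $\tilde P_y(\omega)\le P_y(\omega)+o(1)W(\omega)$ on regular records. Irregular records have total $\tilde P_y$-mass $o(1)$.

The same computation applies to a partial record $\omega$ that ends just before the $s$-th opening. The probability of $\omega$ followed by a multiple discovery is at most $J!\,W(\omega)(J\Lambda/k)^2$. Summing over such $\omega$ and over $s\le k$ gives at most $C'J!\,k(J\Lambda/k)^2=o(1)$.

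Since $L$ and $\Gamma$ are bounded and nonnegative, (6) and (8) show that the ideal plan has expected loss at most $\bar R+A\varepsilon+o(1)$.

**Step 5: Implementing the openings.** Replace each free opening by a sweep of that path, with threshold $y_0/2$ and depth $h$. By Lemma 5(a), a bulk path stops after expected time at most $2h/y_0$, and a needle is discovered with probability at least $1-e^{-y_0h}$.

A bulk path reaches depth $d$ with probability at most $3/(\varepsilon d)$, and it meets the symbol $*$ with probability at most $2\gamma d$. We obtain a valid mixed plan with expected loss at most
$$\bar R+A\varepsilon+4AJe^{-y_0h}+\frac{2Ah}{y_0}\Big(\frac3{\varepsilon d}+2\gamma d\Big)+o(1).$$
Choose $\varepsilon$, $h$, $d$ and $\gamma$ in this order to make the extra terms arbitrarily small. A mixed plan cannot have smaller expected loss under $\pi$ than the infimum in (2). Taking the supremum over $F$ and $\pi$ proves the theorem. ∎

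### A.3 Infinite reservoirs

*Proof of Theorem 3.* Write $p=p^\star$. The $c_j$ are bounded, by Theorem 4.

**Step 1: Lower bounds.** Duplicating each arm $m$ times, and padding with further copies, shows that
$$R_j^*(K,T)\ge R^*_{j'}(K',T)\qquad\text{whenever }mK'\le K\text{ and }mj'\ge j.\tag{9}$$
Taking $j'=1$ and $m=j$ gives $c_j\ge c_1$.

The uniform law on $\lfloor j/p\rfloor$ arms, of which at least $j$ are optimal, is an allowed reservoir. Hence $R^*(p,T)\ge R^*_j(\lfloor j/p\rfloor,T)$ for every $j$. By Theorem 2,
$$\liminf\frac{R^*(p,T)}{\sigma\sqrt{T/p}}\ge\sup_jc_j.\tag{10}$$

**Step 2: A warm start.** We follow [15], with rewards divided by $\sigma$. Start by retaining any arm. In epoch $i\ge1$, run MOSS for $2^i$ rounds on the retained arm and $\lceil2/p\rceil$ fresh arms. Then retain the arm of a uniformly random round.

Let $g_i$ be the expected gap of this arm. By Lemma 1,
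$$g_i\le e^{-2}g_{i-1}+2(39+r)(p2^i)^{-1/2}.$$
Since $\sqrt2e^{-2}<1$, we get $g_i\le C_\sigma(p2^i)^{-1/2}$. Epoch $i$ has expected regret $2^ig_i$.

Fix $j\ge2$ and run the epochs with $2^i\le T/j$. Their total expected regret is $O_\sigma(\sqrt{T/(pj)})$. The last retained arm has expected gap $O_\sigma(\sqrt{j/(pT)})$.

**Step 3: Subsampling.** Add $\lceil(j+j^{2/3})/p\rceil$ fresh arms to the retained arm, and let $K$ be the total number. Run Algorithm 1 on these arms with $\eta=1/j$ and horizon $T$, until time runs out.

By Chernoff's bound, fewer than $j$ fresh arms are optimal with probability at most $e^{-j^{1/3}/4}$. This event is independent of the retained arm. The two bounds of Theorem 1 give a total expected regret of at most
$$O_\sigma\big(\sqrt{T/(pj)}\big)+\big(v_j+C/j+o(1)\big)\sqrt{KT}+e^{-j^{1/3}/4}\,O_\sigma\big(j^3\sqrt{KT}+\sqrt{jT/p}\big).$$
Divide by $\sqrt{T/p}$, let $p\to0$ and $pT\to\infty$, and then let $j\to\infty$. The upper limit of the ratio in (10) is at most $\liminf_jc_j$. Together with (10), this proves both that $c_j\to c_\infty$ and the formula for reservoirs.

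**Step 4: Finite instances with $j\to\infty$.** The upper bound follows from $R_j^*(K,T)\le R^*(j/K,T)$. For the lower bound, fix $j'$ and apply (9) with $m=\lceil j/j'\rceil$ and $K'=\lfloor K/m\rfloor$. Then let $j'\to\infty$. ∎

## B Proofs for the value of the game

### B.1 Upper bound

*Proof of Theorem 4.* **Step 1: Removing the bulk.** Fix $F$ and put $\beta=1/\sqrt j$. For $m\ge0$, let
$$H(m)=\Big(\int\frac{F(d\theta)}{m-\theta}\Big)^{-1}.$$
Let $m_0$ be the smallest $m\ge0$ with $H(m)\ge\beta$. Then $H(m_0)=\beta$ or $m_0=0$. Put $x=m_0-\beta$. The Cauchy–Schwarz inequality gives $H'\ge1$, so $H(m)\ge m-x$ for $m\ge m_0$.

Use the plan of Section 4.1 with initial threshold $m_0$ and sweeps of a small depth $\delta$ dividing $\beta/5$. Let $m(B)$ be the threshold in use at total depth $B$. By Lemma 5(a), the loss is
$$L=y^*-b+\int\Big(1+\frac{b-m(B)}{H(m(B))}\Big)dB.$$
If something is discovered, then $b\ge m(B)$ throughout, and the integrand is at most $(b-x)/(m(B)-x)$. If nothing is discovered, then $L=y^*-x$.

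From now on, measure values from $x$, and measure values, depths and losses in units of $\beta$. The initial threshold becomes $1$. If we redefine $b=1$ when nothing is discovered, both cases give
$$L\le y^*-b+b\int\frac{dB}{m(B)}.\tag{11}$$
If $y^*\le1$, nothing is discovered and $L\le1$. Assume that $y^*>1$.

**Step 2: The expected loss.** Set aside $j$ needles of value $y^*$ and condition on the paths of the others. These paths determine the run that takes place as long as the $j$ needles remain undiscovered. Let $m(\cdot)\in[1,y^*]$ be its nondecreasing threshold, $E\in[0.4,1]$ its final depth, and $b_E$ its final value.

Put $g(B)=y^*-m(B)$ and $g_E=y^*-b_E$, so that $g(B)\ge g_E\ge0$. Since $j\beta^2=1$, Lemma 5(a) shows that the $j$ needles are undiscovered after a stage ending at depth $B$ with probability
$$S(B)=\exp\Big(-2\int_0^Bg\Big).$$
If one of them is discovered at depth $B$, the plan continues with threshold $y^*$ for a further depth $(0.4-B)_+$. By (11), the expected loss is at most $\Phi+y^*\delta$, where
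$$\Phi=\int_0^E\frac{y^*S}{m}+\int_0^{0.4}(1-S)+S(E)\,g_E\Big(1-\int_0^E\frac1m\Big).$$
The term $y^*\delta$ accounts for the discovery being announced at the end of a stage. It vanishes as $\delta\to0$, uniformly over the finite support of a prior. It remains to bound $\Phi$.

**Step 3: The case $E=0.4$.** We have $Sg\ge S(E)g_E$ and $m\ge1$, so
$$\Phi=0.4+S(E)g_E+\int_0^{0.4}\frac{Sg-S(E)g_E}{m}\le0.4+\frac{1-S(E)}2+0.6\,S(E)g_E.$$
Write $S(E)=e^{-s}$. Then $s\ge0.8\,g_E$, and
$$\Phi\le0.9+e^{-s}(0.75s-0.5)\le0.9+0.75\,e^{-5/3}.$$

**Step 4: The case $E>0.4$.** Now $m=1$ on $[0,E)$. With $z=y^*-1$ we have $g_E\le z$, so $\Phi\le\phi(E)$, where
$$\phi(E)=(1+z)\int_0^Ee^{-2zB}dB+\int_0^{0.4}(1-e^{-2zB})\,dB+z(1-E)e^{-2zE}.$$
The derivative $\phi'(E)=e^{-2zE}(1-2z^2(1-E))$ can change sign only from negative to positive. So $\phi$ is largest at an endpoint of $[0.4,1]$.

Step 3 bounds $\phi(0.4)$. For the other endpoint, put $w=e^{-0.8z}$. By convexity of the exponential,
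$$\phi(1)=0.9-\tfrac12e^{-2z}+\int_{0.4}^1e^{-2zB}dB\le0.9+0.3w-0.2w^{5/2}\le0.9+0.18\cdot0.6^{2/3}<1.03.$$
In the original units, this proves $v_j\le(0.9+0.75e^{-5/3})/\sqrt j$. ∎

### B.2 Lower bound

*Proof of Theorem 5.* Let $F$ be the point mass at $0$, so that $L=y^*-b+bE_0[\tau]$. Let $a$ be the maximiser defining $\kappa$.

**Step 1: A plan for a single needle.** Repeat shallow sweeps with threshold $a/2$, until there is a discovery or $E_0[\tau]=1$. A needle $z\le a/2$ gives loss $z<\kappa$.

For $z>a/2$, put $\lambda=a(z-a/2)$. By Lemma 5(a), the needle is undiscovered when $E_0[\tau]=t$ with probability $e^{-\lambda t}$. As the depth of the sweeps tends to $0$, the expected loss tends to
$$\psi(\lambda)=\Big(\frac a2+\frac\lambda a\Big)\frac{1-e^{-\lambda}}\lambda .$$
The function $e^\lambda\psi'(\lambda)=\frac1a-\frac a2\cdot\frac{e^\lambda-1-\lambda}{\lambda^2}$ is decreasing. It vanishes at $\lambda=a^2/2$, because $e^{a^2/2}=1+a^2$. Hence $\psi\le\psi(a^2/2)=\kappa$.

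**Step 2: A prior with decoys.** With probability $1-\epsilon$, let the list be $\{a\}$. With probability $\epsilon$, let it consist of nine copies of $a$ and one copy of $3a$.

Fix a plan. Let $\tau_s$ be its stopping time in stage $s$ when nothing has been discovered, with $\tau_0=0$. Put $t_s=E_0[\tau_s]$ and $p_s=P_a(\tau_{s-1}<\infty,\ \tau_s=\infty)$. Consider the history in which a single $a$ is discovered in stage $s$ and nothing else is ever discovered. Let $t'_s\ge t_s$ be the $P_0$-expectation of its last stopping time.

Under the first list, this history has probability $p_s$ and loss $at_s'$. The history without discoveries has loss $a$.

Under the second list, it occurs whenever one copy of $a$ is discovered in stage $s$ and the last stopping time is finite on the other nine needles. By Lemma 5(b), this has probability at least $9p_se^{-17a^2t'_s/2}$. The loss is then at least $2a$.

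The expected loss is therefore at least
$$\sum_sp_s\,\varphi(t'_s)+\Big(1-\sum_sp_s\Big)(1-\epsilon)a,\qquad\varphi(t)=(1-\epsilon)at+18\epsilon a\,e^{-17a^2t/2}.$$
For small $\epsilon$, the function $\varphi$ is increasing. By Lemma 5(b), $\sum_{s:t_s\le t}p_s\le1-e^{-a^2t/2}$ for every $t$. Thus, if $\chi$ is exponential with rate $a^2/2$, every plan has expected loss at least
$$\Psi(\epsilon)=\mathbb E\min\{\varphi(\chi),(1-\epsilon)a\}.$$

We have $\Psi(0)=a\,\mathbb E[\chi\wedge1]=\kappa$. Together with Step 1, this proves the first claim. By dominated convergence,
$$\Psi'(0+)=-\kappa+18a\,\mathbb E\big[e^{-17a^2\chi/2}\mathbf 1\{\chi<1\}\big]=a(1-e^{-9a^2})-\kappa>0 .$$
Hence $c_1>\kappa$. ∎

## C Technical lemmas

**Lemma 1** ([18, Theorem 9.1]). *On $k$ arms with $1$-sub-Gaussian rewards and gaps at most $r$, MOSS with horizon $m$ has expected regret at most $39\sqrt{km}+rk$.*

Consequently, the arm of a uniformly random round has expected gap at most $\min\{r,\ 39\sqrt{k/m}+rk/m\}$, which is at most $(39+r)\sqrt{k/m}$.

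**Lemma 2.** *Let $N$ be the number of pulls after which a $1$-sub-Gaussian arm with normalised mean $\theta$ trips the guard $(m,h)$. If $\theta>m$, then $\mathbb P(N<\infty)\le e^{-2(\theta-m)h}$. If $d=m-\theta>0$, then $\mathbb EN\le1+n(2h/d+8/d^2)$.*

*Proof.* Let $Z_k=n^{-1/2}\sum_{l\le k}(Y_l-f)-mk/n$. In the first case $e^{-2(\theta-m)Z_k}$ is a supermartingale, and we apply the maximal inequality. In the second case, $\mathbb P(N>k)\le\mathbb P(Z_k>-h)\le e^{-d^2k/(8n)}$ for $k\ge2hn/d$. Summing over $k$ gives the claim. ∎

**Lemma 3.** *Fix $M\ge1$ and $\gamma\in(0,1)$. For large $n$, a randomised procedure converts pulls of a $1$-sub-Gaussian arm with unknown normalised mean $\theta$ into a continuous path on $[0,M]$, with the following properties.*

- *The path up to time $s$ uses at most $(s+\gamma)n$ pulls, and the whole path uses at least $Mn$ pulls.*
- *Its law is within total variation $o(1)$ of Brownian motion with drift $\theta$, uniformly over the arm.*

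*Proof.* Choose $\alpha\le\gamma/(M+4)$ such that $M/\alpha$ is an integer. Use $\lceil\alpha n\rceil$ pulls to estimate the variance $v\le1$ by the sample variance $\hat v$, clipped to $[0,1]$. Fourth central moments are bounded, so $\mathbb E|\hat v-v|\to0$ uniformly.

For each time step of length $\alpha$, take the average $\bar Y$ of $N=\lceil(1+\alpha)\alpha n\rceil$ fresh pulls. Define the increment of the path as $\alpha\sqrt n(\bar Y-f)$ plus a centred Gaussian of variance $\alpha-\hat v\alpha^2n/N$, drawn independently. This variance is at least $\alpha^2/(1+\alpha)$.

The first summand has mean $\alpha\theta$ and variance $v\alpha^2n/N$. By the mean central limit theorem [10], a standardised sum of $N$ i.i.d. variables is within $W_1$-distance $O(\varrho/\sqrt N)$ of a standard Gaussian, where $\varrho$ is the standardised third absolute moment. The $W_1$-distance from our summand to the Gaussian with the same mean and variance is therefore $O(\min\{\sqrt v,1/(v\sqrt N)\})$, which tends to $0$ uniformly.

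Adding a Gaussian whose variance is bounded below turns this into convergence in total variation. Since $\hat v-v\to0$, the $M/\alpha$ increments are jointly within $o(1)$ of independent $\mathcal N(\alpha\theta,\alpha)$ variables. Interpolate by independent Brownian bridges.

Reaching time $s$ takes $\lceil\alpha n\rceil+\lceil s/\alpha\rceil N\le(s+\gamma)n$ pulls for large $n$. ∎

**Lemma 4.** *Fix a finite set $\Theta$ of types, $\varepsilon>0$ and $\gamma\in(0,1/2)$. There are finitely many disjoint bounded intervals $I_l$ such that the law*
$$q_\theta(l)=(1-\gamma)P_\theta(X_\varepsilon\in I_l),\qquad q_\theta(*)=1-\sum_lq_\theta(l)$$
*has $q_\theta(*)\le2\gamma$ for all $\theta\in\Theta$, and such that the following holds for large $n$. There are laws $G_l$, not depending on $\theta$, for which the law of $\lceil\varepsilon n\rceil$ rewards from an arm of type $\theta$ is at least $\sum_lq_\theta(l)G_l$.*

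A batch can therefore be generated by drawing a symbol from $q_\theta$, and then drawing from $G_l$ if the symbol is $l$, or from the normalised remainder if it is $*$. A symbol with law $q_\theta$ can be obtained from $X_\varepsilon$ and one independent coin.

*Proof.* Let $x=\sum_i(Y_i-1/2)/(\sigma\sqrt n)$, summed over the batch. In both the Gaussian and the Bernoulli case, $x$ converges in law to $\mathcal N(\theta\varepsilon,\varepsilon)$. The likelihood ratio of type $\theta$ to type $0$ is a function of $x$ that converges to $e^{\theta x-\theta^2\varepsilon/2}$ uniformly on bounded sets.

Take an interval of probability at least $1-\gamma$ under each limit law, and cut it into short intervals $I_l$. Let $G_l$ be the law of the batch under type $0$, given $x\in I_l$. If the intervals are short enough and $n$ is large, the corresponding conditional law under $\theta$ is at least $(1-\gamma/2)G_l$. For large $n$, the probability that $x\in I_l$ is also at least $1-\gamma/2$ times its limit. Multiplying the two bounds gives the claim. ∎

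**Lemma 5.**

*(a) Consider a sweep with threshold $m$ and depth $\delta$, started at a finite stopping time. A path with drift $\theta$ is stopped with probability $e^{-2\delta(\theta-m)_+}$, independently of its past. If $\theta<m$, the sweep has expected duration $\delta/(m-\theta)$.*

*(b) If $E_0[\tau]<\infty$, then $P_z(\tau<\infty)\ge\exp(-z^2E_0[\tau]/2)$.*

*(c) On $[0,M]$, the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\sqrt M\,|\theta-\theta'|/2$.*

*Proof.* Part (a) follows from the strong Markov property and the standard first-passage formulas. For (b), a change of measure gives $P_z(\tau<\infty)=E_0[e^{zX_\tau-z^2\tau/2}]$. We conclude with Jensen's inequality and Wald's identity $E_0[X_\tau]=0$. Part (c) is Pinsker's inequality, since the relative entropy is $M(\theta-\theta')^2/2$. ∎
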